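\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\beta_{\mathcal X}}
\newcommand{\bT}{\beta_{\Theta}}
\newcommand{\UCB}{\textsf{UCB}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\regret}{\textsf{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sketch}{\noindent\textbf{Proof Sketch:} }

\title{Local Optimism in Linear Recourse Bandits:\\ Every Complex Local Maximum Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

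\begin{document}
\maketitle

\begin{abstract}
A recourse bandit recommends a treatment together with a small change to the patient's features. Its regret analysis assumes that a nonconvex optimistic problem is solved globally in every round, but the solver proposed for that problem is local. We ask whether a local solution is enough. For the problem as posed, it is not: strict local maxima can cause linear regret. Under a box constraint and the Exponential Time Hypothesis, no polynomial-time solver even finds a recourse that is optimistic after a polylogarithmic inflation of the confidence radius. We then make two changes: we fix the multiplier of the confidence constraint, and we let the recourse take complex values. Rounding \emph{any} local maximum of the new problem gives regret $\tilde O(d\sqrt{KT})$, a factor $O(\sqrt{\log T})$ above the bound for an exact solver, and a polynomial-time local search achieves the same bound. The standard efficient substitutes for optimism lose a factor $\sqrt d$. The result covers patient-dependent boxes, ellipsoids, and all affine images of quadratically convex sets. Among $\ell_p$ distances, it holds exactly when $p\ge2$.
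\end{abstract}

\section{Introduction}

Suppose a clinic is learning which of several drugs works best for each of its patients. Along with a prescription, it may ask a patient to adjust some habits, such as salt intake and weekly exercise, each within a range that the patient can manage. Cao, Gao and Keyvanshokooh \cite{cao} model this as a \emph{linear recourse bandit}. Their algorithm \textsf{RLinUCB}, on which their human-AI system \textsf{HR-Bandit} is built, picks the treatment and the adjustment with the highest upper confidence bound. With $d$ features, $K$ treatments and $T$ patients, its regret is $\tilde O(d\sqrt{KT})$.

Each recommendation requires solving the \emph{optimistic counterfactual optimization problem} (\textsf{OCOP}), which is bilinear in the recourse and the unknown parameter. Cao et al.\ solve it by alternating updates (ADMM). The convergence theory they invoke \cite{wang} yields a stationary point, while their regret analysis explicitly assumes a global optimum. Under a box constraint, finding that optimum is NP-hard \cite{zhang}. This leaves a natural question: \emph{can a recourse bandit learn from local solutions of its optimistic problem?}

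We show that local solutions of \textsf{OCOP} are not enough, and that local solutions of a closely related problem are. The new problem, \textsf{C-OCOP}, replaces the confidence constraint by a penalty and allows complex recourses. To see why this helps, consider a coordinate that sits at $+1$ in the range $[-1,1]$. A real coordinate can only move inward, at a first-order loss. A complex coordinate can also turn along the unit circle, where the loss and the gain in exploration bonus are both of second order. At a local maximum the loss must dominate, and this bounds the uncertainty in every direction.

The resulting algorithm, \textsf{C-RLinUCB}, always recommends real, feasible recourses. It has three guarantees:
\begin{itemize}
\item \textbf{Landscape guarantee}: Every local maximum of \textsf{C-OCOP} rounds to a recourse whose index is at least the global value of \textsf{OCOP}. The loss falls entirely on the exploration bonus.
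\item \textbf{Computation guarantee}: From any starting point, alternating updates combined with small phase rotations reach such a point in polynomially many steps.
\item \textbf{Regret guarantee}: The regret is $\tilde O(d\sqrt{KT})$, even if an adaptive adversary chooses the patients, their constraints, and the local maxima.
\end{itemize}

Our contributions are the following.
\begin{enumerate}
\item We prove that strict local maxima of \textsf{OCOP} can give linear regret under both the box and the two-norm distance. For the box, we strengthen the known hardness to polylogarithmic inflation of the radius (Theorems \ref{thm:fail} and \ref{thm:hard}).
\item We prove the three guarantees above (Theorems \ref{thm:land}--\ref{thm:regret}). To our knowledge, this is the first regret bound for optimistic linear bandits that holds at arbitrary local maxima. For boxes, it also lowers the price of polynomial-time optimism from $\sqrt d$ to the square root of a logarithm.
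\item We show that a coin toss between \emph{two} recourses efficiently attains the optimism that is hard to attain with one (Theorem \ref{thm:two}).
\item We show where the method stops. It fails for every $\ell_p$ distance with $p<2$. With a sparsity constraint, or a sign constraint added to the two-norm, optimism is hard even with randomization (Theorems \ref{thm:lp} and \ref{thm:lottery}).
\end{enumerate}

\section{Related Work}

\noindent\textbf{Algorithmic Recourse}: Recourse was introduced for fixed classifiers \cite{wachter,ustun}. The online model, \textsf{OCOP}, and the box, two-norm, Mahalanobis and sparsity constraints considered here are taken from \cite{cao}.

\medskip\noindent\textbf{Computation in Linear Bandits}: Exact optimism has regret $\tilde O(d\sqrt T)$ \cite{dani,abbasi}. Its usual efficient substitutes, $\ell_1$ confidence sets \cite{dani} and Thompson sampling \cite{agrawal}, have guarantees of order $d^{3/2}\sqrt T$. Randomized exploration avoids this loss on a fixed smooth and strongly convex action set \cite{abeille}, which a box is not. There are also efficient methods that do not use optimism, based on mirror descent for a fixed cube \cite{bubeck} or on regression and optimal design \cite{zhu}.

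The closest work is by Zhang, Hadiji and Combes \cite{zhang}. They solve the optimistic problem on centered ellipsoids and prove that it is NP-hard to approximate within some constant ratio on $\ell_p$ balls with $p>2$. They also show that a constant-ratio approximation of its value can cause linear regret. Benad\`e et al.\ \cite{benade} turn offline local search into bandit algorithms that compete with an approximation of the optimum, whereas we compete with the optimum itself. The penalized form of optimism is known as reward-biased estimation \cite{hung}.

\medskip\noindent\textbf{Low-Rank Relaxations}: Replacing signs by points on a circle and sweeping a line through them is the rank-two heuristic of Burer, Monteiro and Zhang \cite{burer}, which builds on hyperplane rounding \cite{gw}. Mei et al.\ \cite{mei} prove that local maxima at rank $k$ miss the semidefinite value by at most $1/(k-1)$ of its range. We borrow their ideas of testing a local maximum with random tangent directions and of taking eigenvector steps. Their bound is vacuous at rank two. Moreover, like the semidefinite guarantees of \cite{nesterov}, it loses a fraction of the whole objective, which a bandit cannot afford. Our inequality and our rounding distribution keep the linear term exactly. Quadratic convexity is a notion from \cite{donoho}.

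\section{Local Optimism in Linear Recourse Bandits}

\subsection{Model}

In round $t$, a patient arrives with immutable features $x_{tI}$ and mutable features $x_{tM}$. The contexts reachable by a recourse form the set
\[
\cZ_t=\{(x_{tI},\check x_M):\ \check x_M\in\mathcal X_M,\ \mathrm{dist}(\check x_M,x_{tM})\le\gamma\}\subset\R^d .
\]
We allow $\cZ_t$ to depend on the past in any way. The learner selects $z_t\in\cZ_t$ and $a_t\in[K]$, and observes $y_t=z_t^\top\theta^*_{a_t}$ plus conditionally $1$-sub-Gaussian noise. The recourse regret is
\[
\regret(T)=\sum_{t=1}^T\Big(\max_{z\in\cZ_t,\,a}z^\top\theta_a^*-z_t^\top\theta^*_{a_t}\Big).
\]

\begin{assumption}[Boundedness]\label{as:bound}
$\|z\|_2\le\bX$ on every $\cZ_t$, where $\bX\ge1$, and $\|\theta_a^*\|_2\le\bT$ for every $a$.
\end{assumption}

Let $V_{ta}=I+\sum z_sz_s^\top$ and $\hat\theta_{ta}=V_{ta}^{-1}\sum y_sz_s$, where the sums run over the $n_{ta}$ rounds $s<t$ with $a_s=a$. Define
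\[
\rho_{ta}=\bT+\sqrt{2\log(K/\delta)+d\log(1+n_{ta}\bX^2/d)},\qquad
\Gamma=1+2dK\log(1+T\bX^2/d).
\]
Let $\rho$ be the same radius with $T$ in place of $n_{ta}$. The next lemma is Theorem 2 and Lemma 11 of \cite{abbasi}, applied to each treatment.

\begin{lemma}[\textbf{Confidence and Potential}]\label{lem:std}
For any policy, the event $\cE$ that $\|\hat\theta_{ta}-\theta_a^*\|_{V_{ta}}\le\rho_{ta}$ for all $t,a$ has probability at least $1-\delta$. Moreover, $\sum_{t\le T}\min\{1,\|z_t\|^2_{V_{ta_t}^{-1}}\}\le\Gamma-1$.
\end{lemma}

\subsection{Two Obstacles}

Maximizing over the parameter reduces \textsf{OCOP} for treatment $a$ to
\[
\max_{z\in\cZ_t}\ \UCB_t(z,a)=z^\top\hat\theta_{ta}+\rho_{ta}\|z\|_{V_{ta}^{-1}}.\tag{\textsf{OCOP}}
\]
\textsf{RLinUCB} solves this problem for each treatment and plays the best pair. Our first result concerns the case in which the solver is only local. All complete proofs are in Appendix \ref{app:proofs}.

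\begin{theorem}[\textbf{Failure of Local Maxima}]\label{thm:fail}
For the box distance, and also for the two-norm distance, there is a noiseless instance with $d=2$ and a solver that always returns a strict local maximum of \textsf{OCOP}, such that \textsf{RLinUCB} has $\regret(T)\ge T-2$ for all $T$. For the box, the solver can be exact alternating maximization started at the patient's own features.
\end{theorem}

\sketch In the box, repeated plays of one corner make the optimistic parameter point toward that corner. In the ball, a poor local maximum stops the better treatment from being played, so its data never change. \hfill$\Box$

\medskip
One might hope to compensate for an imperfect solver by inflating the radius. Fix a round and drop the index $t$. Let
\[
\OPT_a=\max_{z\in\cZ}\ z^\top\hat\theta_a+\rho\|z\|_{V_a^{-1}},\qquad \OPT=\max_a\OPT_a .
\]
A \emph{lottery} is an explicitly listed distribution over feasible pairs $(Z,a)$. We call it \emph{$(\kappa,\nu)$-optimistic} if
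\begin{equation}\label{eq:kappa}
\OPT\le\E[Z^\top\hat\theta_a]+\kappa\rho\sqrt{\E\|Z\|^2_{V_a^{-1}}+\nu}.
\end{equation}
A single pair is a special case, and an exact maximizer is $(1,0)$-optimistic. In the standard analysis, inflation $\kappa$ with $\nu\le1/T$ multiplies the regret by $O(\kappa)$.

\begin{theorem}[\textbf{Hardness of One Optimistic Recourse}]\label{thm:hard}
Assume the Exponential Time Hypothesis (ETH), and fix $0<\varepsilon<1/2$. Let $K=1$, $\rho=1$ and $\cZ=[0,1]^d$. No polynomial-time algorithm, given $\hat\theta$ and $V\succeq I$, always returns a single $(\exp(\log^\varepsilon d),d^{-4})$-optimistic recourse.
\end{theorem}

\sketch A negative estimate $\hat\theta$ charges a price for each coordinate in use. An optimistic recourse must then be both sparse and uncertain, and finding one approximates the $2\to4$ norm of a matrix. \hfill$\Box$

\section{Complex Linear Recourse Bandits}

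\subsection{C-RLinUCB Algorithm}

\begin{assumption}[Quadratic Convexity]\label{as:qc}
Each $\cZ_t$ is given as $c+BU$, where $c\in\R^d$, $B\in\R^{d\times n}$ and
\[
U=\{u\in\R^n:(u_1^2,\dots,u_n^2)\in\cQ\}.
\]
The set $\cQ\subseteq[0,1]^n$ is compact and convex, contains the unit vectors $e_1,\dots,e_n$, and is closed under decreasing coordinates within $[0,1]^n$. The data $c,B,\cQ$ may change with $t$.
\end{assumption}

The box has $\cQ=[0,1]^n$, and the two-norm ball has the simplex. Appendix \ref{app:assump} gives more examples.

For complex vectors, write $\ip uv=\re\sum_j\bar u_jv_j$. For a real positive semidefinite matrix $M$, write $\|v\|_M^2=\ip v{Mv}$. Let $U_\C=\{u\in\C^n:(|u_1|,\dots,|u_n|)\in U\}$. For a treatment with data $(\hat\theta,V)$ and a parameter $\lambda>0$, our problem is
\[
\max_{u\in U_\C}\ f(u)=\ip{\hat\theta}{z}+\lambda\|z\|_{V^{-1}}^2,\qquad z=c+Bu.\tag{\textsf{C-OCOP}}
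\]
Since $f(u)=\max_{\theta\in\C^d}\{\ip\theta z-\|\theta-\hat\theta\|_V^2/(4\lambda)\}$, this is the original bilinear problem with a fixed multiplier. It is still nonconvex. We can write
\[
f(u)=f(0)+2\ip bu+\|u\|_A^2,\qquad A=\lambda B^\top V^{-1}B,\quad b=B^\top(\hat\theta/2+\lambda V^{-1}c).
\]
Call $u\in U_\C$ \emph{$\epsilon$-settled} if
\begin{equation}\label{eq:settled}
2\ip{b+Au}{s-u}+\tfrac14\|s-u\|_A^2\le\epsilon\qquad\text{for all }s\in U.
\end{equation}
With $0$ in place of $\frac14$, this would be a first-order condition. With $1$, it would say that $f(s)\le f(u)+\epsilon$. The intermediate constant follows from local optimality and is enough for learning.

To return to real recourses, define for $\alpha\in(-\pi/2,\pi/2)$
\[
u(\alpha)_j=|u_j|\operatorname{sign}\re(e^{-i\alpha}u_j),\qquad z(\alpha)=c+Bu(\alpha)\in\cZ .
\]
Each coordinate changes sign at most once. Away from these breakpoints, $z(\alpha)$ takes at most $n+1$ values, which we call the \emph{sweep} of $u$. For $\nu\in(0,1]$, we compare recourses by the index
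\[
J_a(z)=z^\top\hat\theta_a+\frac{4\rho^2}{\lambda}+7\lambda L\big(\|z\|^2_{V_a^{-1}}+\nu\big),\qquad L=2\log(1+2\bX^2/\nu)>1 .
\]

\begin{algorithm}[h]
\caption{\textsf{C-RLinUCB} Algorithm}\label{alg:main}
\begin{algorithmic}
\State Set $\nu=1/T$ and $\lambda=\rho\sqrt{T/(L\Gamma)}$.
\For{$t=1,\dots,T$}
\State For each $a$, take any local maximum, or any $\frac{\rho^2}{2\lambda}$-settled point, $u_a$ of \textsf{C-OCOP}.
\State Among all $a$ and all $z$ in the sweep of $u_a$, play a pair with the largest $J_a(z)$.
\State Observe the reward and update the estimate of the chosen treatment.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Landscape and Computation}

\begin{theorem}[\textbf{Landscape Guarantee}]\label{thm:land}
Under Assumptions \ref{as:bound} and \ref{as:qc}, the following hold for every $\lambda>0$ and every treatment $a$.
\begin{enumerate}
\item[(i)] Every local maximum of \textsf{C-OCOP} is $0$-settled.
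\item[(ii)] The sweep of every $\frac{\rho^2}{2\lambda}$-settled point contains a recourse $z$ with $J_a(z)\ge\OPT_a$.
\end{enumerate}
\end{theorem}

\sketch Move a fraction $\tau$ of the way from $u$ to $s$. Quadratic convexity then leaves room for a sideways move of size about $\sqrt\tau\,|s_j-u_j|$ in coordinate $j$. On average over four such moves, $f$ increases by at least $\tau$ times the left side of \eqref{eq:settled}, which gives (i). For (ii), the quadratic term in \eqref{eq:settled} absorbs the uncertainty of any competing recourse. If $\alpha$ has density $\frac12\cos\alpha$, then $z(\alpha)$ preserves the estimated reward exactly in expectation, and preserves the squared uncertainty up to the factor $L$. \hfill$\Box$

\medskip
An exact local maximum need not be computed. In Algorithm \ref{alg:local}, Step 1 is one round of alternating maximization with a small regularizer. It maximizes a linear function over $U$, which has a closed form for boxes and $\ell_p$ balls. Step 2 changes only the phases.

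\begin{algorithm}[h]
\caption{Local Search for \textsf{C-OCOP}}\label{alg:local}
\begin{algorithmic}
\State \textbf{Input:} any $u\in U_\C$ and $\epsilon>0$.
\State Set $H=n+\|b\|_1+\sum_{j,k}|A_{jk}|$, $\mu=\min\{1,\epsilon/(12n)\}$, $\eta=\mu/H$, and $F(\cdot)=f(\cdot)-f(0)+2\mu\|\cdot\|_1$.
\State \textbf{1.} Let $g=b+Au$, and write $g_j=|g_j|\zeta_j$ with $|\zeta_j|=1$. Let $q$ maximize $\sum_j(|g_j|+\mu)q_j$ over $U$. Set $v_j=q_j\zeta_j$.
\State \textbf{2.} Let $\Lambda=\diag((|g_j|+\mu)/q_j)$, and let $y$ be a real unit eigenvector for the largest eigenvalue of $A/4-\Lambda$. For $\omega\in\{\pm1,\pm i\}$, set
\[
v_j^\omega=\zeta_j\Big(\sqrt{q_j^2-\eta^2\xi_j^2}+i\eta\xi_j\Big),\qquad \xi_j=\im(\omega y_j\bar\zeta_j).
\]
\State \textbf{3.} If $v$ or some $v^\omega$ has $F$-value above $F(u)+\eta^2\mu$, move $u$ there and go to Step 1. Otherwise return $v$.
\end{algorithmic}
\end{algorithm}

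\begin{theorem}[\textbf{Computation Guarantee}]\label{thm:comp}
Under Assumption \ref{as:qc}, Algorithm \ref{alg:local} is well defined and returns an $\epsilon$-settled point after at most $4(H/\mu)^3$ moves. Within Algorithm \ref{alg:main}, on the event $\cE$, this number is polynomial in $n,d,T,\bX,\bT$ and $\log(K/\delta)$.
\end{theorem}

\sketch Each move raises the bounded function $F$ by a fixed amount. When no rotation helps, $A/4\preceq\Lambda+\mu I$. Since $\Lambda$ holds the multipliers of Step 1, this certifies \eqref{eq:settled}. \hfill$\Box$

\subsection{Regret Analysis}

\begin{theorem}[\textbf{Regret Guarantee}]\label{thm:regret}
Under Assumptions \ref{as:bound} and \ref{as:qc}, however the points $u_a$ are selected, Algorithm \ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\regret(T)\le12\rho\sqrt{L\Gamma T}+2\bX\bT\Gamma .
\]
\end{theorem}

\sketch By Theorem \ref{thm:land}, the index of the played pair is at least the best expected reward. The one-step regret is therefore at most its bonus plus one confidence width, and Lemma \ref{lem:std} bounds the sum. \hfill$\Box$

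\medskip
The leading term is $\tilde O(d\sqrt{KT})$. It is $O(\sqrt L)$ times the bound in \cite[Theorem 1]{cao} for an exact solver. For $K=1$, it matches the $\Omega(d\sqrt T)$ lower bound on the cube \cite[Theorem 24.1]{lattimore} up to logarithms.

Algorithm \ref{alg:main} does not conflict with Theorem \ref{thm:hard}. It may occasionally play a recourse that violates \eqref{eq:kappa} but is very informative, and the cost is recovered over time. A guarantee for each patient is available with one coin toss.

\begin{theorem}[\textbf{Two Recourses Suffice}]\label{thm:two}
Under Assumptions \ref{as:bound} and \ref{as:qc}, for every $\nu\in(0,1]$, a $(36\sqrt L,\nu)$-optimistic lottery on at most two pairs can be computed with $O(KL)$ calls to Algorithm \ref{alg:local}.
\end{theorem}

\sketch Double $\lambda$ until the uncertainty of the selected pair crosses the level that balances the two bonus terms. Then mix the last two pairs. \hfill$\Box$

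\medskip
On the instances used to prove Theorem \ref{thm:hard}, two recourses thus attain inflation $O(\sqrt{\log d})$ in polynomial time. Under ETH, one recourse cannot attain any power of $\log d$.

\section{Limits of the Method}

Quadratic convexity cannot be weakened to convexity. The $\ell_p$ ball satisfies Assumption \ref{as:qc} for $2\le p\le\infty$, and this range is exact.

\begin{theorem}[\textbf{Threshold at $p=2$}]\label{thm:lp}
For every $1\le p<2$, there is a noiseless instance with the $\ell_p$ distance on which some choice of local maxima gives Algorithm \ref{alg:main} regret at least $T$, for every value of $\lambda>0$.
\end{theorem}

Cao et al.\ \cite{cao} also suggest adding sparsity or sign constraints. For these, the obstacle applies to every solver of the one-round problem.

\begin{theorem}[\textbf{Hardness of Optimistic Lotteries}]\label{thm:lottery}
Theorem \ref{thm:hard} holds with lotteries in place of single recourses when $\cZ$ is any of the following:
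(a) $\{z\ge0:\|z\|_2\le1\}$;
(b) $\{z\in[-1,1]^d:\|z\|_0\le k\}$, with $k$ part of the input;
(c) the unit ball of $\ell_{4/3}$.
\end{theorem}

\section{Conclusion and Future Work}

A recourse bandit can learn from arbitrary local maxima, provided that its optimistic problem is penalized and posed over the complex numbers. Several questions remain. We do not know whether the factor $\sqrt L$ is necessary for boxes. The iteration bound in Theorem \ref{thm:comp} is a large polynomial, and we have not tested the method numerically. Finally, our hardness results concern the one-round problem on arbitrary inputs. They do not rule out efficient learning by other means under sparsity or sign constraints.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Without noise, $\|\hat\theta_{ta}-\theta_a^*\|_{V_{ta}}=\|\theta_a^*\|_{V_{ta}^{-1}}\le\bT$. Hence $\UCB_t(z,a)\ge z^\top\theta_a^*$ always.

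\underline{Box.} Take $K=1$, $\theta^*=(2,-1)$, $\gamma=1$, and $x_t=(2,2)$ for all $t$, so that $\cZ_t=[1,3]^2$. Suppose every earlier play was $(3,3)$. Then $\hat\theta$ is a multiple of $\mathbf 1=(1,1)$, and $\mathbf 1$ is an eigenvector of $V$. At a feasible point $z=s\mathbf 1$, the optimistic parameter
\[
\tilde\theta=\nabla\UCB_t(z,1)=\hat\theta+\rho_{t1}V^{-1}z/\|z\|_{V^{-1}}
\]
is therefore a multiple of $\mathbf 1$. The multiple is positive, because $z^\top\tilde\theta=\UCB_t(z,1)\ge s>0$. So alternating maximization moves from $(2,2)$ to $(3,3)$ and stays there. Both partial derivatives are positive at this corner, so it is a strict local maximum. By induction, it is played in every round. Its reward is $3$, whereas $(3,1)$ has reward $5$.

\underline{Two-norm.} Take $K=2$, $\gamma=1$, $\bX=3$, and $\bT=\sqrt{2\log(2/\delta)+2\log(11/2)}>2$. A treatment played at most once then has radius in $[\bT,2\bT]$. Let $\theta_1^*=\bT e_1/2$ and $\theta_2^*=\bT e_1$.

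In the first two rounds, let $x_t=2e_2$ and let the solver be exact. In round 1, some treatment is played at $3e_2$, with reward $0$. In round 2, its value is at most $2\bT\sqrt{1+9/10}<3\bT$, so the other treatment is played at $3e_2$. Both treatments now have $\hat\theta=0$ and $V=\diag(1,10)$.

From then on, let $x_t=\frac45e_1$. For $\|u\|_2\le1$,
\[
\|x_t+u\|_{V^{-1}}^2\le(\tfrac45+u_1)^2+\tfrac1{10}(1-u_1^2),
\]
with equality at $u=-e_1$. The right side has derivative $-\frac15$ at $u_1=-1$. So $u=-e_1$ is a strict local maximum for treatment 2, with value at most $0.4\bT$. Let the solver return this point for treatment 2. For treatment 1, let it return a global maximum, whose value is at least $0.9\bT$.

This global maximum is also strict. Indeed, $\UCB_t(\cdot,1)$ is convex and nonconstant, so its maxima lie on the boundary circle. It is analytic on that circle, so its maxima are isolated unless it is constant there. In the constant case, the disk would be a sublevel set $\{z:z^\top\hat\theta+\rho_{t1}\|z\|_{V^{-1}}\le h\}$ with $h\ge0.9\bT$. By homogeneity, $\UCB_t(\cdot,1)$ would be $h$ times the gauge of the disk. The even part of this gauge is $\frac{25}9\sqrt{z_1^2+\frac9{25}z_2^2}$, which determines $h$, and its odd part is $-\frac{20}9z_1$. Thus $\hat\theta^\top e_1<0$. This is impossible, because without noise $\hat\theta^\top\theta_1^*=\theta_1^{*\top}(I-V^{-1})\theta_1^*\ge0$.

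Treatment 1 is therefore played, and the data of treatment 2 do not change. This repeats in every round. The reward is at most $0.9\bT$ and the optimum is $1.8\bT$, so each round after the second costs more than $1$.
\end{proof}

For the hardness results we use the following theorem of Barak et al.\ \cite[Theorem 2.5; formal version in Theorem 9.4]{barak}. \emph{Under ETH, for every $0<\varepsilon'<1/2$, no polynomial-time algorithm approximates the $2\to4$ norm of a $d\times d$ matrix within a factor $\exp(\log^{\varepsilon'}d)$.}

\begin{proof}[Proof of Theorems \ref{thm:hard} and \ref{thm:lottery}]
Let $M\ne0$ be a $d\times d$ matrix, scaled so that its largest entry has absolute value $1/(2d)$. By duality,
\[
N_0:=\|M^\top\|_{2\to4}=\max_{z\neq0}\|Mz\|_2/\|z\|_{4/3}\ge1/(2d).
\]
Set $V^{-1}=M^\top M+I/(4d^2)\preceq I$, and abbreviate $\|z\|=\|z\|_{V^{-1}}$. Since $\|z\|_2\le\|z\|_{4/3}$, the number $N=\max_{z\ne0}\|z\|/\|z\|_{4/3}$ lies in $[N_0,\sqrt2N_0]$.

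Let $m=\max_{R\ne\emptyset}\|\mathbf 1_R\|/|R|^{3/4}\in[1/(2d),1]$, and let $R$ be a maximizer, of size $k$. For a unit vector $y$, the sum of any $j$ entries of $V^{-1/2}y$ is at most $mj^{3/4}$ in absolute value. So the $j$th largest positive entry is at most $mj^{-1/4}$, and likewise for the negative entries. Summing fourth powers gives
\begin{equation}\label{eq:flat}
N=\max_{\|y\|_2=1}\|V^{-1/2}y\|_4\le m(2+2\log d)^{1/4}.
\end{equation}

Let $\tau$ be the power of two in $(mk^{-1/4}/4,\ mk^{-1/4}/2]$. There are only $O(d\log d)$ possible pairs $(k,\tau)$, so we can try them all. Consider the correct pair. Let $Z$ be $(\kappa,d^{-4})$-optimistic with $\kappa=\exp(\log^\varepsilon d)$, and put $\bar\sigma^2=\E\|Z\|^2$. For large $d$ we have $\kappa d^{-2}\le m/4$, so \eqref{eq:kappa} gives
\[
\kappa\bar\sigma\ge\OPT-m/4-\E[Z^\top\hat\theta].
\]

\underline{Box, with a single recourse $z$.} Take $\hat\theta=-\tau\mathbf 1$. The point $\mathbf 1_R$ shows that $\OPT\ge mk^{3/4}/2$. Hence
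\[
\kappa\|z\|\ge\tfrac m4\big(k^{3/4}+k^{-1/4}\|z\|_1\big)\ge\tfrac m4\|z\|_1^{3/4}\ge\tfrac m4\|z\|_{4/3}.
\]
The middle step follows by comparing $\|z\|_1$ with $k$, and the last uses $z\in[0,1]^d$.

\underline{Set (a).} Take the same $\hat\theta$. The point $\mathbf 1_R/\sqrt k$ shows that $\OPT\ge mk^{1/4}/2$. By H\"older's inequality, $\|z\|_{4/3}^2\le\|z\|_1\|z\|_2\le\|z\|_1$ on this set. Hence
\[
\kappa\bar\sigma\ge\tfrac m4\big(k^{1/4}+k^{-1/4}\E\|Z\|_1\big)\ge\tfrac m2\sqrt{\E\|Z\|_1}\ge\tfrac m2\sqrt{\E\|Z\|_{4/3}^2}.
\]

\underline{Sets (b) and (c).} Take $\hat\theta=0$. Let $D=k^{3/4}$ in case (b) and $D=1$ in case (c). Then $\OPT\ge mD$, so $\kappa\bar\sigma\ge\frac34mD$. Also $\|z\|_{4/3}\le D$ on $\cZ$.

In every case, $\bar\sigma>0$ and $\kappa^2\E\|Z\|^2\ge(m/4)^2\E\|Z\|^2_{4/3}$. So some nonzero point of the support has $\|z\|/\|z\|_{4/3}\ge m/(4\kappa)$. The largest ratio found over all guesses therefore lies in $[m/(4\kappa),N]$. By \eqref{eq:flat}, it approximates $N_0$ within $O(\kappa\log^{1/4}d)$. This contradicts the cited theorem for any $\varepsilon'\in(\varepsilon,1/2)$.
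\end{proof}

The positive results rest on two lemmas.

\begin{lemma}[\textbf{Sideways Moves}]\label{lem:side}
Let $y,\zeta\in\C^n$ with $|\zeta_j|=1$, and let $\omega$ be uniform on $\{\pm1,\pm i\}$. Put $\xi_j=\im(\omega y_j\bar\zeta_j)$ and $w_j=i\zeta_j\xi_j$. Then $w$ is an odd function of $\omega$, and
\[
|\xi_j|\le|y_j|,\qquad\E\xi_j^2=\tfrac12|y_j|^2,\qquad\E\|w\|_A^2\ge\tfrac14\|y\|_A^2 .
\]
\end{lemma}

\begin{proof}
The four values of $\xi_j$ are $\pm\re(y_j\bar\zeta_j)$ and $\pm\im(y_j\bar\zeta_j)$, which gives the first two relations. Next, $2w=\omega y-\bar\omega y'$, where $y'_j=\zeta_j^2\bar y_j$. Since $\E\omega^2=0$, the cross term vanishes in expectation, and $4\E\|w\|_A^2=\|y\|_A^2+\|y'\|_A^2$.
\end{proof}

\begin{lemma}[\textbf{Unbiased Sweep}]\label{lem:sweep}
Let $u\in U_\C$ and $z=c+Bu$. Let $Z=z(\alpha)$, where $\alpha$ has density $\frac12\cos\alpha$ on $(-\pi/2,\pi/2)$. Then $\E Z=\re z$, and for every $V\succeq I$,
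\[
\|z\|_{V^{-1}}^2\le L\big(\E\|Z\|_{V^{-1}}^2+\nu\big).
\]
\end{lemma}

\begin{proof}
The function $\alpha\mapsto e^{i\alpha}\operatorname{sign}\cos(\varphi-\alpha)$ has period $\pi$. Its integral over a period is $\int_{\varphi-\pi/2}^{\varphi+\pi/2}e^{i\alpha}d\alpha=2e^{i\varphi}$. Apply this to the phase of each $u_j$, and with $\varphi=0$ to the constant $c$. This gives
\[
z=\frac12\int_{-\pi/2}^{\pi/2}z(\alpha)e^{i\alpha}\,d\alpha .
\]
Taking real parts proves the first claim. Now put $h=\nu/(2\bX^2)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|z\|_{V^{-1}}^2\le\Big(\frac12\int\|z(\alpha)\|_{V^{-1}}d\alpha\Big)^2
\le\frac12\int\frac{d\alpha}{\cos\alpha+h}\cdot\frac12\int(\cos\alpha+h)\|z(\alpha)\|_{V^{-1}}^2d\alpha .
\]
The first factor equals $\int_0^{\pi/2}(\sin\alpha+h)^{-1}d\alpha$. Since $\sin\alpha\ge2\alpha/\pi$, it is at most $\frac\pi2\log(1+1/h)\le L$. The second factor is at most $\E\|Z\|_{V^{-1}}^2+\frac\pi2h\bX^2$, and $\frac\pi2h\bX^2\le\nu$.
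\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:land}]
(i) Let $u$ be a local maximum, let $s\in U$, and put $y=s-u$. For $\tau\in(0,1)$, let $m=u+\tau y$, and write $m_j=|m_j|\zeta_j$ with $|\zeta_j|=1$. With $w$ from Lemma \ref{lem:side}, define
\[
u^\omega=m+\sqrt{\tau(1-\tau)}\,w .
\]
The numbers $m_j$ and $w_j$ are perpendicular in the complex plane. Hence
\[
|u_j^\omega|^2\le|m_j|^2+\tau(1-\tau)|y_j|^2=(1-\tau)|u_j|^2+\tau s_j^2 .
\]
Since $\cQ$ is convex and closed under decreasing coordinates, $u^\omega\in U_\C$. Since $\E w=0$,
\begin{align*}
\E f(u^\omega)-f(u)&=2\tau\ip{b+Au}{y}+\tau^2\|y\|_A^2+\tau(1-\tau)\E\|w\|_A^2\\
&\ge\tau\Big(2\ip{b+Au}{y}+\tfrac14\|y\|_A^2\Big).
\end{align*}
As $\tau\to0$, all four points $u^\omega$ tend to $u$. The left side is therefore nonpositive for small $\tau$, which proves \eqref{eq:settled} with $\epsilon=0$.

(ii) Let $u$ be $\frac{\rho^2}{2\lambda}$-settled, and put $z=c+Bu$ and $\sigma=\|z\|_{V^{-1}}$. Take any $z'=c+Bs\in\cZ$, and let $D=\|z'-z\|_{V^{-1}}$. In these variables, \eqref{eq:settled} reads
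\[
\ip{\hat\theta+2\lambda V^{-1}z}{z'-z}+\frac\lambda4D^2\le\frac{\rho^2}{2\lambda}.
\]
We have $|\ip{V^{-1}z}{z'-z}|\le\sigma D$ and $\|z'\|_{V^{-1}}\le\sigma+D$. Therefore
\begin{align*}
\ip{\hat\theta}{z'-z}+\rho\|z'\|_{V^{-1}}
&\le\frac{\rho^2}{2\lambda}+\rho\sigma+(\rho+2\lambda\sigma)D-\frac\lambda4D^2\\
&\le\frac{\rho^2}{2\lambda}+\rho\sigma+\frac{(\rho+2\lambda\sigma)^2}{\lambda}
\ \le\ \frac{4\rho^2}\lambda+7\lambda\sigma^2 ,
\end{align*}
where the last step uses $2\rho\sigma\le\rho^2/\lambda+\lambda\sigma^2$. Maximizing over $z'$ and applying Lemma \ref{lem:sweep},
\[
\OPT_a\le\ip{\hat\theta}z+\frac{4\rho^2}\lambda+7\lambda\sigma^2\le\E J_a(Z).
\]
The random recourse $Z$ lies in the sweep almost surely, so some point of the sweep has index at least $\OPT_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
\underline{The steps are well defined.} By sign symmetry, $q\ge0$. The vector $(q_j^2)_j$ maximizes the concave function $x\mapsto\sum_j(|g_j|+\mu)\sqrt{x_j}$ over $\cQ$. If some $q_j$ were zero, moving a fraction $\tau$ toward $e_j$ would gain at least $\mu\sqrt\tau$ and lose only $O(\tau)$. So all $q_j$ are positive, and the first-order condition over $\cQ$ gives
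\begin{equation}\label{eq:mult}
\|s\|_\Lambda^2\le\|v\|_\Lambda^2=\sum_j(|g_j|+\mu)q_j\le H\qquad\text{for all }s\in U.
\end{equation}
Taking $s=e_j$ yields $\Lambda_{jj}\le H$, so $q_j\ge\mu/H=\eta\ge\eta|\xi_j|$. Thus $v^\omega$ is defined. It has the same moduli as $v$, so it lies in $U_\C$.

\underline{Number of moves.} We have $|F|\le2H$ on $U_\C$, and each move raises $F$ by more than $\mu^3/H^2$. So there are at most $4(H/\mu)^3$ moves.

\underline{The output is settled.} Consider the last iteration. Let $\ell(u')=2\ip g{u'}+2\mu\|u'\|_1$. Then $v$ maximizes $\ell$ on $U_\C$, and for every $u'$,
\[
F(u')-F(u)=\ell(u')-\ell(u)+\|u'-u\|_A^2 .
\]
The stopping rule, applied to $v$, gives $\|v-u\|_A^2\le\eta^2\mu$. For the rotations, use $q_j-\sqrt{q_j^2-\eta^2\xi_j^2}\le\eta^2\xi_j^2/q_j$ and Lemma \ref{lem:side} to get
\[
\E\ell(v^\omega)\ge\ell(v)-\eta^2\|y\|_\Lambda^2\ge\ell(u)-\eta^2\|y\|_\Lambda^2 .
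\]
The vector $v^\omega-u$ is the sum of an even function of $\omega$ and the odd function $\eta w$. Hence $\E\|v^\omega-u\|_A^2\ge\eta^2\|y\|_A^2/4$. The stopping rule now gives $y^\top(A/4-\Lambda)y\le\mu$. By the choice of $y$,
\begin{equation}\label{eq:psd}
A/4\preceq\Lambda+\mu I .
\end{equation}
Let $s\in U$. We have $g=\Lambda v-\mu\zeta$ and $|s_j-v_j|\le2$. By \eqref{eq:mult} and \eqref{eq:psd},
\[
2\ip g{s-v}=\|s\|_\Lambda^2-\|v\|_\Lambda^2-\|s-v\|_\Lambda^2-2\mu\ip\zeta{s-v}\le-\tfrac14\|s-v\|_A^2+8n\mu .
\]
Replacing $g=b+Au$ by $b+Av$ changes the left side by at most
\[
2\|v-u\|_A\|s-v\|_A\le2\eta\sqrt\mu\cdot2\sqrt H\le4\mu .
\]
So $v$ satisfies \eqref{eq:settled} with tolerance $12n\mu\le\epsilon$.

\underline{Size of the parameters.} The points $c$ and $c\pm Be_j$ are feasible, so $c$ and the columns of $B$ have norm at most $\bX$. Also $V^{-1}\preceq I$, and $\|\hat\theta\|_2\le\bT+\rho$ on $\cE$. In Algorithm \ref{alg:main}, $\lambda\le\rho\sqrt T$ and $\epsilon=\rho^2/(2\lambda)\ge\rho/(2\sqrt T)$, where $\rho\ge\sqrt{\log2}$. Hence $H/\mu$ is polynomially bounded.
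\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Work on $\cE$, and let $\sigma_t=\|z_t\|_{V_{ta_t}^{-1}}$. The best expected reward in round $t$ is at most $\OPT$. By Theorem \ref{thm:land}, $\OPT\le J_{a_t}(z_t)$. Also $z_t^\top\hat\theta_{ta_t}\le z_t^\top\theta_{a_t}^*+\rho\sigma_t$. So the one-step regret is at most
\[
\rho\sigma_t+\frac{4\rho^2}\lambda+7\lambda L\Big(\sigma_t^2+\frac1T\Big).
\]
By Lemma \ref{lem:std}, at most $\Gamma$ rounds have $\sigma_t>1$, and each of them costs at most $2\bX\bT$. By the same lemma and Cauchy--Schwarz, the remaining rounds cost at most
\[
\rho\sqrt{\Gamma T}+\frac{4\rho^2T}\lambda+7\lambda L\Gamma=\rho\sqrt{\Gamma T}\,\big(1+11\sqrt L\big)\le12\rho\sqrt{L\Gamma T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
For $k\ge0$, let $\tau_k=2\bX^24^{-k}$ and $\lambda_k=\rho/\sqrt{L\tau_k}$. Run one round of Algorithm \ref{alg:main} with $\lambda_k$ and the given $\nu$, and let $(z_k,a_k)$ be the selected pair. Put
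\[
S_k=\|z_k\|^2_{V_{a_k}^{-1}}+\nu\in[\nu,\tau_0],\qquad G_k=\OPT-z_k^\top\hat\theta_{a_k}.
\]
Theorem \ref{thm:land} gives $G_k\le4\rho\sqrt{L\tau_k}+7\rho S_k\sqrt{L/\tau_k}$.

Let $k$ be the smallest index with $S_{k+1}>\tau_{k+1}$. It exists because $S_{k+1}\ge\nu$. By minimality, $\nu\le S_k\le\tau_k$, so $k=O(L)$. If $S_{k+1}\le\tau_k$, use pair $k+1$ alone. Otherwise, mix pairs $k$ and $k+1$ so that $\E S=\tau_k$. In both cases $\tau_k/4\le\E S\le\tau_k$. Both pairs satisfy $G\le4\rho\sqrt{L\tau_k}+14\rho S\sqrt{L/\tau_k}$. Hence
\[
\E G\le18\rho\sqrt{L\tau_k}\le36\rho\sqrt{L\,\E S},
\]
which is \eqref{eq:kappa} with $\kappa=36\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Take $K=1$, $\theta^*=(1,2)$, $c=2e_1$ and $B=I$, and let $U$ be the unit $\ell_p$ ball in $\R^2$. Suppose every earlier play was $3e_1$. Then $\hat\theta=(h,0)$ with $h\ge0$, and $V=\diag(v,1)$ with $v\ge1$. On $U_\C$ we have $|2+u_1|^2\le9-4(1-\re u_1)$ and
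\[
1-\re u_1\ge1-(1-|u_2|^p)^{1/p}\ge|u_2|^p/p .
\]
Consequently
\[
f(u)-f(e_1)\le-\frac{4\lambda}{pv}|u_2|^p+\lambda|u_2|^2 .
\]
Since $p<2$, this is nonpositive for small $|u_2|$. So $e_1$ is a local maximum, and its sweep is $\{3e_1\}$. By induction, $3e_1$ can be played in every round. Its reward is $3$, whereas the feasible point $(2,1)$ has reward $4$.
\end{proof}

\section{Discussion on Assumptions}\label{app:assump}

\textbf{Sets covered.} In Assumption \ref{as:qc}, the conditions $e_j\in\cQ\subseteq[0,1]^n$ only fix the scale of the columns of $B$. The assumption covers:
\begin{itemize}
\item weighted $\ell_p$ distances with $p\ge2$, for which $\cQ=\{x\ge0:\|x\|_{p/2}\le1\}$, and Mahalanobis distances;
\item boxes clipped by patient-specific ranges, including features that may move in only one direction, since $c$ can be taken to be the center of the clipped box;
\item intersections of axis-aligned constraints with a common center, such as a two-norm budget with a symmetric cap on each feature;
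\item separate budgets for groups of features, and sums of $n>d$ interventions that each affect several features.
\end{itemize}
Immutable features correspond to zero rows of $B$. For a box, Algorithm \ref{alg:local} has $q_j=1$ for all $j$. The sweep then consists of vertices, so binary features are covered too.

\medskip\noindent\textbf{Why the complex values are needed.} The penalty alone does not help. In the box instance of Theorem \ref{thm:fail}, the gradient $\hat\theta+2\lambda V^{-1}z$ at $z=(3,3)$ is again a positive multiple of $\mathbf 1$, so the same corner remains a strict real local maximum.

Searching over single sign flips loses a polynomial factor. Let $d$ be even, $\cZ=[-1,1]^d$ and $\hat\theta=0$. Let $V^{-1}$ be proportional to $ss^\top+\mathbf 1\mathbf 1^\top/(d-1)+I/d$, where $s$ is a balanced sign vector. This quadratic form equals $d^2/(d-1)+1$ at $\mathbf 1$ and at each of its neighbors, but equals $d^2+1$ at $s$. So no single flip improves on $\mathbf 1$, yet $\mathbf 1$ is $(\kappa,0)$-optimistic only for $\kappa=\Omega(\sqrt d)$.

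\end{document}
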